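# Chi-Squared Amplification with a Shortlist: Identifying Aligned Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an $n\times n$ Gaussian matrix in which $k$ rows (hubs) each have $k$ entries whose variance is $r\ge2$ times that of the rest. Kannan and Vempala find the hubs when $k\ge n^{1/r}\,\mathrm{polylog}\,n$, by examining one row at a time. We ask how much smaller $k$ can be when the hubs are *aligned*, so that the special entries form a submatrix. For planted clique, known polynomial-time algorithms gain only a factor $\sqrt{\ln n}$ over the row-by-row method.

Here the gain exceeds every power of $\ln n$. For every constant $c$, we recover a submatrix of size
$$k=n^{1/r}\exp\big(-c\sqrt{\ln n\ln\ln n}\big)$$
in polynomial time. At the critical ratio $r=2$ and $c=1/6$, the time is linear in the size of the input. The scale $\sqrt{\ln n\ln\ln n}$ is optimal for polynomial-size monotone circuits that tolerate arbitrary changes to the non-planted entries. Statistical Query algorithms gain only a polylogarithmic factor, so our algorithm provably outperforms them. For $r>2$ it also outperforms polynomials of degree $(\ln n)^{3/2-o(1)}$.

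## 1 Introduction

A clique planted in $G_{n,1/2}$ can be found from the degrees when its size is $\Omega(\sqrt{n\ln n})$ [Kuc95], and from the spectrum when its size is $\Omega(\sqrt n)$ [AKS98]. Later polynomial-time algorithms improve only the constant (see [KM26] for the current trade-offs). Reductions transfer this barrier to many submatrix problems with light-tailed likelihood ratios [BBH19].

Kannan and Vempala [KV17] found a Gaussian problem that behaves differently. If the planted variance is $r>2$ times the background variance, the chi-squared divergence is infinite, and row sums of truncated likelihood ratios find the planted rows for $k\ge n^{1/r}\,\mathrm{polylog}\,n$. At $r=2$ they need $k\ge C\sqrt n(\ln n)^{1/4}$. The exponent $1/r$ is also the detection boundary for a single row [CJJ11].

Their method allows each hub to have its special entries in different columns. The standard ways to use a common set of columns add little. The spectral method needs $k=\Omega(\sqrt n)$. Thresholding followed by the dense subgraph algorithm of [BCC+10] needs an exponent above $1/r$.

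**Model.** Let $S,T$ be independent uniform $k$-subsets of $[n]$. Given these sets, the $n\times n$ matrix $A$ has independent entries, with density $p_1\sim N(0,\sigma_1^2)$ on $S\times T$ and $p_0\sim N(0,\sigma_0^2)$ elsewhere. *Recovery* means finding $S$ and $T$. *Detection* means distinguishing $A$ from the null matrix, whose entries all have density $p_0$. We fix $\sigma_0=1$ and $\sigma_1^2=r\ge2$, and write
$$\theta=1/r,\qquad L=\ln n,\qquad \Lambda=\ln\ln n,\qquad k=n^{\theta}e^{-g},\qquad Y_{ij}=A_{ij}^2/2 .$$
Thus $e^g$ is the gain over $n^{1/r}$. Throughout, $g\ge\Lambda$, $n$ is large, and constants may depend on $r$. "Whp" means with probability $1-o(1)$. Running times count arithmetic operations on reals.

*Q. When the chi-squared divergence is infinite, how much can an efficient algorithm gain from the alignment of the hubs?*

**Main results.** A *monotone detector* is an AND/OR circuit on bits $[Y_{ij}\ge\tau]$ that usually rejects the null matrix and usually accepts the planted submatrix, whatever the other entries are (Section 3). The oracle VSTAT$(n)$ returns expectations to the accuracy of $n$ samples, where a sample is a column (Section 4).

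**Theorem 1.1.** *For every fixed $r\ge2$:*

1. *If $g\le c\sqrt{\ln n\ln\ln n}$ for a constant $c$, then $S$ and $T$ can be recovered whp in time*
$$O(n^2)+n^{1+8c^2r^2/(r-1)+o(1)}.$$
2. *Monotone detectors of polynomial size exist if and only if $g=O(\sqrt{\ln n\ln\ln n})$.*
3. *Polynomially many queries to* VSTAT$(n)$ *suffice for detection if and only if $g=O(\ln\ln n)$.*

For example, a submatrix of doubled variance and size $\lceil\sqrt n\exp(-\frac16\sqrt{\ln n\ln\ln n})\rceil$ is found in time $O(n^2)$. At that size, statistical algorithms need $n^{\Omega(\sqrt{\ln n/\ln\ln n})}$ queries.

We also locate the problem in the low-degree framework. A function has *coordinate degree* at most $D$ if it is a sum of functions of at most $D$ entries each [Hop18, Kun24]. Write $\mathbb P$ and $\mathbb Q$ for the planted and null laws.

**Theorem 1.2.** *Let $f$ have finite variance under $\mathbb P$ and $\mathbb Q$. Suppose that either*

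1. *$f$ has coordinate degree at most $(g/(18\Lambda))^2$, or*
2. *$r>2$ and $f$ is a polynomial of degree at most $c_rgL/\Lambda$, for a suitable constant $c_r>0$.*

*Then $|E_{\mathbb P}f-E_{\mathbb Q}f|\le o(1)\big(\sqrt{\mathrm{Var}_{\mathbb P}f}+\sqrt{\mathrm{Var}_{\mathbb Q}f}\big)$.*

By the first part, tests of coordinate degree $O(\ln n)$ reach only $g=O(\sqrt{\ln n}\,\ln\ln n)$. This is evidence, though not a proof, that non-monotone algorithms cannot do much better than ours. By the second part, our algorithm succeeds where polynomials of degree $(\ln n)^{3/2-o(1)}$ fail.

Statistical queries and low-degree polynomials are known to mispredict some other problems [DH21, BHJK25, JV26, Mao26]. Here this happens for a plain Gaussian submatrix, in a subpolynomial window of sizes. We do not claim a counterexample to the conjecture of [Hop18], which concerns coordinate degree.

**Techniques.** The algorithm combines two effects of the heavy-tailed likelihood ratio.

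First, amplification compounds across rows. Given $t$ hubs, score each column by its sum of squares in those rows. At $r=2$ the function $p_1^2/p_0$ is constant, so the truncated chi-squared integral is, up to a factor $C^t$, the volume of a $t$-dimensional ball of radius about $\sqrt{2\ln n}$. For every $r\ge2$, each known hub is similarly worth a power of $\ln n$. Hence $t=O(g/\Lambda)$ hubs suffice.

Guessing a seed set is an idea of [AKS98]. But a blind guess costs a factor $n/k$ per row, which limits polynomial time to constant $t$ and a polylogarithmic gain. The second effect is that hubs are cheap to guess. The largest planted entries have rank only about $e^{2rg}$ among all entries, so a shortlist of about $e^{2rg}$ rows contains $t$ hubs. Trying all its $t$-subsets costs $\exp(O(g^2/\Lambda))$.

The circuit lower bound uses Razborov's approximation method [Raz85], with Rossman's closure operation and his proof of the robust sunflower lemma [Ros14]. We run the argument over all entry magnitudes at once. The sunflower lemma loses a power of $\ln n$ per entry, and our algorithm shows that such a loss is necessary here. The closest result of this kind is due to Błasiok and Meierhöfer [BM25]. They show that polynomial-size monotone circuits distinguish an isolated clique from $G_{n,1/2}$ down to size $n/2^{\Theta(\sqrt{\log n})}$.

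For statistical algorithms, the average-correlation bound of [FGRVX13, KV17] is too weak for our purpose. At $r=2$ it gives $\exp(\Theta(g^2/\Lambda))$ queries in our range, which is only polynomial. We prove a hypercontractive inequality instead.

Two questions remain open. Can an unrestricted polynomial-time algorithm reach $g=\sqrt{\ln n}\,\ln\ln n$? Can hardness at larger $g$ be derived from the planted clique conjecture?

**Summary of the algorithm.** Use half of the columns to shortlist the rows that contain a very large entry. For each $t$-subset of the shortlist, look in the other half for columns with a large sum of squares. Extend each successful subset to a $k\times k$ submatrix, and return the heaviest one.

## 2 Recovery for $\sigma_1^2\ge2\sigma_0^2$

In this section $\Lambda\le g\le L^{0.9}$. Let $t$ be the least positive integer with
$$t\lambda(t)\ge g+5\Lambda,\qquad\text{where }\ \lambda(t)=\frac{1-\theta}{2}\ln\frac{L}{2t}-\frac12\ln r. \tag{1}$$
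The integer $\lceil300g/\Lambda\rceil$ is at most $L^{0.9}$ and has $\lambda\ge\Lambda/50$, so it satisfies (1). Hence $t=O(g/\Lambda)$ and $t\le L^{0.9}$.

Let $Q_s(y)=\Pr(\frac12\chi^2_s\ge y)$. A sum of $s$ values $Y_{ij}$ exceeds $y$ with probability $Q_s(y)$ if none is planted, and $Q_s(\theta y)$ if all are planted. Define $w_0,w,h,m$ by
$$Q_1(\theta w_0)=\frac{L^2}{k^2},\qquad Q_t(w)=\frac1{nL},\qquad h=\lceil L^{4r}e^{2rg}\rceil,\qquad m=\lceil L^2\rceil .$$
Let $J_1$ be the first $\lfloor n/2\rfloor$ columns and $J_2$ the rest. The algorithm is as follows.

1. Form the shortlist $R=\{i:\max_{j\in J_1}Y_{ij}\ge w_0\}$. Stop if $|R|>h$.
2. For each $t$-subset $I\subseteq R$, compute $U_I=\{j\in J_2:\sum_{i\in I}Y_{ij}\ge w\}$.
3. If $|U_I|\ge m$, let $S_I$ consist of $I$ and all rows whose mean square over the first $m$ columns of $U_I$ is at least $3/2$.
4. If $|S_I|=k$, let $T_I$ consist of all columns whose mean square over the first $m$ rows of $S_I$ is at least $3/2$.
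5. Among the pairs with $|S_I|=|T_I|=k$, return the one maximizing $\sum_{S_I\times T_I}Y_{ij}$.

**Theorem 2.1.** *The algorithm returns $(S,T)$ whp. Its running time is $O(n^2)+n\exp(2rgt+O(g))$, which is at most $O(n^2)+n\exp(O(g^2/\Lambda))$.*

**Proposition 2.2.** *Let $\phi_s(y)=y^{s/2-1}e^{-y}/\Gamma(s/2)$. For integers $1\le s\le y$,*
$$\tfrac23\phi_s(y)\le Q_s(y)\le2\phi_s(y). \tag{2}$$
*For integers $1\le s\le\theta y$,*
$$Q_s(\theta y)\ge\frac1{6y}\Big(\theta^{1/2}(y/s)^{(1-\theta)/2}\Big)^{s}\,Q_s(y)^\theta. \tag{3}$$

**Proof.** We have $Q_s(y)=\phi_s(y)\int_0^\infty(1+u/y)^{s/2-1}e^{-u}\,du$. The power in the integrand lies between $e^{-u/2}$ and $e^{u/2}$, which gives (2). Applying (2) at $y$ and $\theta y$ gives
$$\frac{Q_s(\theta y)}{Q_s(y)^\theta}\ge\frac{\theta^{s/2}}3\left(\frac{y^{s/2-1}}{\Gamma(s/2)}\right)^{1-\theta}.$$
Now use $\Gamma(s/2)\le2s^{s/2}$. $\square$

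By (2), $w_0=(2+o(1))L$. Also $L/2\le w\le3L$, because $Q_1(y)\le Q_t(y)\le2^{t/2}e^{-y/2}$.

Whp $k/3\le|T\cap J_a|\le k$ for $a=1,2$. The next two lemmas use nothing else about $T$.

### 2.1 Non-planted entries give few false leads

**Lemma 2.3.** *With or without a planting, $|R|\le h$ whp. In the null matrix, whp there is no set $I$ of at most $t$ rows for which $m$ columns satisfy $\sum_{i\in I}Y_{ij}\ge w-1$.*

**Proof.** By (3) with $s=1$,
$$Q_1(w_0)\le(CL^3/k^2)^r=C^rL^{3r}e^{2rg}/n^2.$$
So $E|R|\le k^2Q_1(\theta w_0)+n^2Q_1(w_0)=o(h)$, and Markov's inequality gives the first claim.

For the second claim it suffices to consider $|I|=t$. By (2), $Q_t(w-1)=O(Q_t(w))\le1/(en)$. A union bound over the rows and columns gives failure probability at most $n^tn^m(en)^{-m}=e^{tL-m}=o(1)$. $\square$

### 2.2 Planted entries supply a seed

**Lemma 2.4.** *Whp $|R\cap S|\ge t$, and the set $I$ of the first $t$ rows of $R\cap S$ satisfies $U_I\subseteq T$ and $|U_I|\ge m$.*

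**Proof.** Fix $S$ and $T$. The rows of $S$ enter $R$ independently, each with probability at least
$$1-(1-L^2/k^2)^{k/3}\ge L^2/(4k).$$
So whp at least $L^2/8\ge t$ of them enter.

The set $I$ is independent of the entries in $J_2$. Therefore $E|U_I\setminus T|\le nQ_t(w)=1/L$. By (1), (3) and $L/2\le w\le3L$,
$$kQ_t(\theta w)\ge\frac{k\,e^{t\lambda(t)}}{18L\,(nL)^\theta}\ge\frac{L^{4-\theta}}{18}\ge L^3. \tag{4}$$
Thus $|U_I\cap T|$ is binomial with mean at least $L^3/3$, and it exceeds $m$ whp. $\square$

**Proof of Theorem 2.1.** Take $I$ from Lemma 2.4. Condition on $S$, $T$, the columns $J_1$ and the rows $I$. These determine $U_I$, and the remaining entries are still independent. The mean square of $m$ samples from $p_0$, or from $p_1$, falls on the wrong side of $3/2$ with probability $e^{-\Omega(m)}=o(1/n)$. So $S_I=S$ whp. The same estimate, conditioning only on $S$ and $T$, shows that whp the first $m$ rows of $S$ classify every column correctly. Hence $(S,T)$ reaches Step 5.

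Consider any other pair of $k$-sets $(S',T')$, and put $a=\max(|S\setminus S'|,|T\setminus T'|)$. There are at most $n^{4a}$ pairs with a given $a$. Each exchanges $d\ge ka$ planted entries for $d$ non-planted ones. Apply Markov's inequality to $e^{\Delta/4}$, where $\Delta$ is the change in $\sum Y_{ij}$. This gives
$$\Pr(\Delta\ge0)\le\big(\tfrac34(1+\tfrac r4)\big)^{-d/2}\le(8/9)^{ka/2}.$$
The sum over all pairs is $o(1)$, so Step 5 returns $(S,T)$ whp.

Step 1 takes time $O(n^2)$. There are at most $h^t=\exp(2rgt+O(g))$ sets $I$. Each takes time $O(nm+k^2)=O(nL^2)$, and $L^2\le e^{2g}$. $\square$

Suppose now that $g\le c\sqrt{L\Lambda}$. For $s=\Theta(\sqrt{L/\Lambda})$ we have $\lambda(s)=(1-\theta+o(1))\Lambda/4$. So (1) gives
$$t\le\frac{4c+o(1)}{1-\theta}\sqrt{L/\Lambda},\qquad 2rgt\le\Big(\frac{8c^2r^2}{r-1}+o(1)\Big)L .$$
This proves part 1 of Theorem 1.1.

**Detection and noise tolerance.** By Lemmas 2.3 and 2.4, Steps 1 and 2 alone solve detection: accept if some $|U_I|\ge m$. Suppose each planted entry is kept independently with a constant probability $\epsilon>0$ and is otherwise redrawn from $p_0$. The two planted probabilities in Lemma 2.4 are then multiplied by at least $\epsilon$ and $\epsilon^t$. After subtracting $\ln(1/\epsilon)$ from $\lambda(t)$, detection succeeds within the time bound of Theorem 1.1.

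## 3 Generalization to monotone changes of the entries

A monotone circuit has inputs $[Y_{ij}\ge\tau]$, for arbitrary $\tau>0$, and AND and OR gates of fan-in two. Its size is the number of nodes. Let $A^\circ$ be $A$ with its non-planted entries set to zero. The circuit is a *monotone detector* if it accepts $A^\circ$ with probability at least $3/4$ and the null matrix with probability at most $1/4$.

Such a circuit still accepts if an adversary rewrites all non-planted entries and increases the magnitudes of the planted ones. In particular, it handles unequal planted variances $\sigma_{ij}^2\ge\sigma_1^2$. The next theorem gives part 2 of Theorem 1.1.

**Theorem 3.1.** *For $\Lambda\le g\le L^{0.9}$ there is a monotone detector of size $n^{2+o(1)}\exp(O(g^2/\Lambda))$. For $g\ge12\Lambda$, every monotone detector has size at least $\frac14\exp(g^2/(24\Lambda))$.*

### 3.1 The shortlist can be hashed

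Divide the rows into $h^3$ fixed buckets whose sizes differ by at most one. Both for $A^\circ$ and for the null matrix, the shortlist has size at most $h$ whp, and it is uniform given its size. So whp no two shortlisted rows share a bucket.

The bit $[i\in R]$ is an OR of inputs. For each bucket $b$, each $j\in J_2$ and each integer $1\le u\le\lceil tw\rceil$, compute
$$z_{bju}=\bigvee_{i\in b}\big([i\in R]\wedge[Y_{ij}\ge u/t]\big).$$
Say that $j$ *passes* for a set $B$ of $t$ buckets if at least $t(w-1)$ of the bits $z_{bju}$ with $b\in B$ equal one. Accept if some $B$ has $m$ passing columns.

A bucket whose only shortlisted row is $i$ contributes $\min(\lfloor tY_{ij}\rfloor,\lceil tw\rceil)$ ones. So a column passes if its sum over the shortlisted rows of $B$ is at least $w$, and fails if that sum is below $w-1$. Lemmas 2.3 and 2.4 now show that the circuit is correct whp.

Testing whether at least $a$ of $M$ bits equal one takes $O(aM)$ monotone gates. The total size is therefore $(n^2+nh^{3t})L^{O(1)}$, which proves the upper bound.

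### 3.2 Minterms are rarely planted

Let $M=\lceil3rL\rceil$. A set $X\subseteq[n]^2\times[M]$ encodes the matrix
$$Y_{ij}(X)=\max\{u:(i,j,u)\in X\},$$
where the empty maximum is zero. A detector then becomes a monotone function $f(X)$, and each of its inputs is an OR of events $(i,j,u)\in X$. Define two random sets.

- $X^+$ contains $(i,j,\lceil Y_{ij}\rceil)$ for each $(i,j)\in S\times T$ with $Y_{ij}\le M$.
- $X^-$ contains each triple $(i,j,u)$ independently with probability $e^{-u}/L$.

Since $Q_1(y)\le e^{-y}$, some planted $Y_{ij}$ exceeds $M$ with probability at most $1/n$. For $u\in[M]$, (2) gives $\Pr(Y_{ij}(X^-)\ge u)\le2e^{-u}/L\le Q_1(u)$. So the null matrix stochastically dominates $Y(X^-)$. By monotonicity,
$$\Pr(f(X^+)=1)\ge\tfrac34-\tfrac1n,\qquad\Pr(f(X^-)=1)\le\tfrac14. \tag{5}$$

Put $\ell=\lfloor g/(12\Lambda)\rfloor\ge1$ and $\varepsilon=e^{-5L^3}$. For a set $H$ of triples, let $v(H)$ be the number of rows plus the number of columns that it meets, and let $q(H)=\Pr(H\subseteq X^-)$.

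A *pattern* is a set $H$ with $v(H)\le2\ell$ whose triples have distinct positions $(i,j)$. A pattern has $|H|\le v(H)^2/4\le L^2$, so there are at most $e^{3L^3}$ patterns. A monotone function $F$ is *closed* if, for every pattern $H$,
$$\Pr(F(X^-\cup H)=0)\le\varepsilon\quad\Longrightarrow\quad F(H)=1 .$$
A *minterm* of $F$ is a minimal set on which $F=1$.

We use Janson's inequality in the following form [JLR00, Theorem 2.14]. Let $\mathcal H$ be a family of nonempty sets. Put $\mu=\sum_{H\in\mathcal H}q(H)$, and let $\bar\Delta=\sum q(H\cup H')$ over ordered intersecting pairs, including $H=H'$. Then $X^-$ contains no member of $\mathcal H$ with probability at most $\exp(-\mu^2/(2\bar\Delta))$.

**Lemma 3.2.** *Let $F$ be closed and $2\le v\le2\ell$. The probability that $X^+$ contains a minterm $H$ of $F$ with $v(H)=v$ is at most $e^{-gv/2}$.*

**Proof.** Any such minterm is a pattern. Fix $1\le s\le v^2/4$, and let $\mathcal F$ be the family of patterns that are minterms with $v(H)=v$ and $|H|=s$. Put
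$$K=L^6,\qquad W(G)=\sum_{H\in\mathcal F,\ H\supseteq G}q(H\setminus G).$$

We claim that $W(\emptyset)\le K^s$. Otherwise, choose a maximal $G$ with $W(G)>K^{s-|G|}$. It is a proper subset of a member of $\mathcal F$. Apply Janson's inequality to the sets $H\setminus G$ with $G\subseteq H\in\mathcal F$. Here $\mu=W(G)$, and maximality of $G$ gives
$$\bar\Delta\le\sum_Hq(H\setminus G)\sum_{\emptyset\ne G'\subseteq H\setminus G}W(G\cup G')\le\mu K^{s-|G|}\big((1+1/K)^s-1\big)\le\frac{2s\mu^2}K .$$
Hence $\Pr(F(X^-\cup G)=0)\le e^{-K/(4s)}\le\varepsilon$. Since $F$ is closed, $F(G)=1$. This contradicts the minimality of the members of $\mathcal F$, and the claim follows.

Next, $|\mathcal F|\le(2n)^v(v^2M)^s$. For $H\in\mathcal F$,
$$\Pr(H\subseteq X^+)\le(k/n)^v\prod_{(i,j,u)\in H}e^{-\theta(u-1)}\le(k/n)^v(eL)^sq(H)^\theta .$$
By concavity and the claim, $\sum_{H\in\mathcal F}q(H)^\theta\le|\mathcal F|^{1-\theta}K^{\theta s}$. Since $(k/n)n^{1-\theta}=e^{-g}$, we obtain
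$$\sum_{H\in\mathcal F}\Pr(H\subseteq X^+)\le(2e^{-g})^v(eLv^2MK)^s\le(2e^{-g})^vL^{11s}.$$
Sum over $s\le v^2/4$ and use $v\le g/(6\Lambda)$. The total is at most $2(2e^{-13g/24})^v\le e^{-gv/2}$. $\square$

**Proof of the lower bound in Theorem 3.1.** Let the detector have size $Z$. We may assume $Z\le e^{L^2}$.

To *close* a function $F$, repeatedly take a pattern $H$ that violates the definition and replace $F(X)$ by $F(X)\vee[H\subseteq X]$. Each pattern is used at most once. Each step changes the value at $X^-$ with probability at most $\varepsilon$.

Go through the circuit in order. Close each input function. At each gate, apply the gate to the closed functions of its children and close the result. Let $\bar f$ be the function obtained at the output. Then $\bar f\ge f$, and by (5),
$$\Pr(\bar f(X^-)=1)\le\tfrac14+Ze^{3L^3}\varepsilon<1 .$$
So the empty set is not a minterm of $\bar f$.

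Suppose that $X^+$ contains no minterm with $\ell<v(H)\le2\ell$ of any of the $Z$ closed functions. We show by induction that whenever one of them accepts $X^+$, it has a minterm $H\subseteq X^+$ with $v(H)\le\ell$. Acceptance is witnessed by a single triple, by a pattern added in closing, or by a union of at most two such minterms of the children. In each case the witness has $v\le2\ell$. It contains a minterm, which by our supposition has $v\le\ell$.

Lemma 3.2 and (5) now give
$$\tfrac34-\tfrac1n\le\sum_{v\ge2}e^{-gv/2}+Z\sum_{v>\ell}e^{-gv/2}\le2e^{-g}+2Ze^{-g^2/(24\Lambda)},$$
which proves the bound. $\square$

## 4 Lower bounds for statistical algorithms

Let $P_S$ be the product law on $\mathbb R^n$ with density $p_1$ in the coordinates of $S$ and $p_0$ in the others. As in the lower bounds of [KV17], the task is to distinguish $P_\emptyset$ from
$$D_S=(1-\eta)P_\emptyset+\eta P_S,\qquad\eta=k/n,\quad|S|=k .$$
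A query is a function $f:\mathbb R^n\to\{0,1\}$. If its true mean is $p$, the oracle VSTAT$(N)$ of [FGRVX13] may return any number within $\max\{1/N,\sqrt{p(1-p)/N}\}$ of $p$.

Take $n$ samples from $D_S$ as the columns of a matrix. Whp each half has between $k/3$ and $k$ planted columns. So the test of Section 2 solves this same problem from $n$ samples, in polynomial time when $g=O(\sqrt{L\Lambda})$. The next theorem gives part 3 of Theorem 1.1.

**Theorem 4.1.** *If $g\ge2\Lambda$ and $N\le ne^{g/2}$, detection with success probability $3/4$ requires at least $n^{g/(8\Lambda)-2}$ queries to* VSTAT$(N)$. *If $\Lambda\le g\le L^{0.9}$, then $n^{O(g/\Lambda)}$ queries to* VSTAT$(n)$ *suffice.*

### 4.1 A moment inequality

Set
$$\alpha=\frac{1-1/L}{1-\theta},\qquad\beta=\frac{\alpha}{\alpha-1},\qquad\kappa=\frac L{2\Lambda}.$$
Then $\theta-1/L\le1/\beta\le\theta$, so $2\le\beta\le2r\le\kappa$. Norms of functions on $\mathbb R$ or $\mathbb R^n$ are taken under the null law. A Gaussian integral gives $\|p_1/p_0\|_\alpha^\alpha=r^{-\alpha/2}\sqrt L$, and hence $\|p_1/p_0\|_\alpha\le\sqrt L$.

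**Lemma 4.2.** *Let $g\ge2\Lambda$, and let $S$ contain each index independently with probability $\eta$. For every $f\ge0$,*
$$E_S\big[(E_{P_S}f)^\kappa\big]\le e\,\|f\|_\beta^\kappa .$$

**Proof.** First consider one coordinate, with $\|f\|_\beta=1$. Put $a=E_{p_0}f\le1$, $b=E_{p_1}f$ and $x=\frac12\|f-a\|_\beta$. Jensen's and Clarkson's inequalities give
$$a^\beta+x^\beta\le\Big\|\frac{f+a}2\Big\|_\beta^\beta+\Big\|\frac{f-a}2\Big\|_\beta^\beta\le\frac{1+a^\beta}2 .$$
So $a^\kappa\le a^\beta\le1-2x^\beta$, and
$$\Phi:=(1-\eta)a^\kappa+\eta b^\kappa\le1-x^\beta+\eta(b^\kappa-1).$$
By Hölder's inequality, $b\le\sqrt L$ and $b\le1+2x\sqrt L$.

If $2\kappa x\sqrt L>1$, then $\eta b^\kappa\le n^{-1/2}L^{\kappa/2}=n^{-1/4}\le x^\beta$, so $\Phi\le1$.

Otherwise $b^\kappa-1\le4\kappa x\sqrt L$. Young's inequality $zx\le z^\alpha+x^\beta$ then gives
$$\Phi\le1+(4\eta\kappa\sqrt L)^\alpha=1+\frac en\big(4\kappa\sqrt L\,e^{-g}\big)^\alpha\le1+\frac1n .$$

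Thus the map $f\mapsto(a,b)$ has norm at most $\omega=(1+1/n)^{1/\kappa}$ from $L^\beta(p_0)$ to $L^\kappa(\mathrm{Bernoulli}(\eta))$.

The usual tensorization argument finishes the proof. Let $G(x_1,S')$ be the result of applying this map in coordinates $2,\dots,n$. Use the one-coordinate bound, then Minkowski's inequality (valid since $\kappa\ge\beta$), then induction on the number of coordinates:
$$\|E_{P_S}f\|_{\kappa;S}\le\omega\,\big\|\|G\|_{\beta;x_1}\big\|_{\kappa;S'}\le\omega\,\big\|\|G\|_{\kappa;S'}\big\|_{\beta;x_1}\le\omega^n\|f\|_\beta .\qquad\square$$

### 4.2 The number of queries

**Proof of Theorem 4.1.** Fix a query $f$ with null mean $\mu$. Replacing $f$ by $1-f$ if necessary, assume $\mu\le1/2$. Say that $f$ *exposes* $S$ if $E_{P_S}f>e^{g/4}\mu^{1/\beta}$.

By Lemma 4.2 and Markov's inequality, a Bernoulli set $S$ is exposed with probability at most $e^{1-\kappa g/4}$. Its most likely size is $k$, which has probability at least $1/(n+1)$. So the fraction of $k$-sets that $f$ exposes is at most
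$$e(n+1)\,n^{-g/(8\Lambda)}. \tag{6}$$

Suppose $S$ is not exposed. Put $p=E_{D_S}f$ and $\nu=\max(\mu,1/n)$. Since $\mu^{1/\beta}\le\nu^{\theta-1/L}\le e\nu^\theta$ and $\theta\le1/2$,
$$|p-\mu|\le\eta e^{g/4}\mu^{1/\beta}\le e^{1-3g/4}\frac{(n\nu)^\theta}n\le e^{1-3g/4}\sqrt{\nu/n}.$$
If $\mu\le1/n$, this is at most $1/N$. If $\mu>1/n$, it is at most $\sqrt{\mu/(4N)}\le\sqrt{p(1-p)/N}$. In both cases $\mu$ is a valid answer under $D_S$.

Fix the algorithm's random bits and answer every query with its null mean. If there are fewer than $n^{g/(8\Lambda)-2}$ queries, then by (6) these answers are all valid for a $1-o(1)$ fraction of the sets $S$. Let the oracle for $D_S$ return the null mean whenever it may. Averaging over $S$ and the random bits, the acceptance probabilities in the two cases differ by $o(1)$. This proves the lower bound.

For the upper bound, query $[\sum_{i\in I}x_i^2/2\ge w]$ for every $t$-set $I$. Under the null law every answer is at most $2/n$. For $I\subseteq S$ the mean is at least $L^3/n$ by (4), so the answer exceeds $2/n$. $\square$

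## 5 Lower bounds for low-degree tests

We prove Theorem 1.2 by conditioning away rare large entries, as in [DMW25]. For a set $H$ of positions, let $s=|H|$, and let $v$ be the number of rows plus the number of columns that it meets. Then $\sqrt s\le v\le2s$. Call $H$ *sparse* if
$$1\le s\le\min\{L^2,\ vg/(18\Lambda)\}.$$
In an $a\times a$ matrix, the number of sparse sets with given $v$ and $s$ is at most
$$(2a)^vv^{2s}\le a^vL^{5s}. \tag{7}$$

Put $\gamma=\theta-1/L$, so that $E_{p_1}e^{\gamma Y}=\sqrt{L/r}\le\sqrt L$. Write $Y_H=\sum_{(i,j)\in H}Y_{ij}$. Let $\mathcal G$ be the event that
$$e^{\gamma Y_H}\le k^vL^{6s}\qquad\text{for every sparse }H\subseteq S\times T .$$
By Markov's inequality and (7), $\Pr(\mathcal G^c)\le\sum_{s\ge1}2sL^{-s/2}=o(1)$.

Let $\mathbb P'$ be $\mathbb P$ conditioned on $\mathcal G$. By symmetry, $(S,T)$ is still uniform under $\mathbb P'$. Cauchy–Schwarz gives $|E_{\mathbb P}f-E_{\mathbb P'}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb P}f}$. It remains to show that
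$$|E_{\mathbb P'}f-E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}. \tag{8}$$

Take the orthogonal (Efron–Stein) decomposition $f=\sum_Hf_H$ under $\mathbb Q$. Each $f_H$ depends only on the entries in $H$ and has mean zero in each of them.

In case 1, every nonempty $H$ that occurs is sparse, and so are its nonempty subsets. The entries in $H$ therefore have bounded density under $\mathbb P'$ relative to $\mathbb Q$. In case 2, $f_H$ is a polynomial. So in both cases $f_H$ is $\mathbb P'$-integrable. Its conditional mean given $S,T$ is zero unless $H\subseteq S\times T$, an event of probability at most $(k/n)^v$.

**Sparse sets.** The likelihood ratio of the entries in $H$, when all are planted, is $\rho_H=r^{-s/2}e^{(1-\theta)Y_H}$. The number $(1-\theta-\gamma)/\gamma$ is positive and equals $r-2+O(1/L)$. Hence
$$E_{\mathbb Q}\big[\rho_H^2\,;\ e^{\gamma Y_H}\le k^vL^{6s}\big]\le L^{s/2}\big(k^vL^{6s}\big)^{(1-\theta-\gamma)/\gamma}\le k^{(r-2)v}L^{6rs}.$$
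By Cauchy–Schwarz and $\Pr(\mathcal G)\ge1/2$,
$$(E_{\mathbb P'}f_H)^2\le4(k^r/n^2)^vL^{6rs}\,\|f_H\|_2^2 .$$
By (7) and $k^r/n=e^{-rg}$, the coefficients of $\|f_H\|_2^2$ sum over sparse $H$ to at most
$$4\sum_{v\ge2}e^{-rgv}\sum_{s\le vg/(18\Lambda)}L^{9rs}\le8\sum_{v\ge2}e^{-rgv/2}=o(1).$$
Another application of Cauchy–Schwarz shows that the sparse sets contribute $o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}$ to (8). This proves case 1.

**The remaining sets.** In case 2, let $D\le c_rgL/\Lambda=o(L^2)$ be the degree. A nonempty set that occurs and is not sparse has $v^2\ge s>vg/(18\Lambda)$. So $v>g/(18\Lambda)$ and $D\le18c_rvL$.

Expand these components in products of orthonormal Hermite polynomials $\psi_d$. The identity $\psi_d(x)=E(x+\mathrm i\xi)^d/\sqrt{d!}$, with $\xi\sim N(0,1)$, gives $E_{p_1}|\psi_d|\le C^d$. So a basis product of degree at most $D$ that meets $v$ rows and columns has $\mathbb P'$-mean at most $2(k/n)^vC^D$ in absolute value. The number of such products is at most
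$$(2n)^v\binom{v^2+D}{D}\le(2n)^ve^{D+2v\sqrt D}.$$
The squares of their means therefore sum to at most
$$4\sum_{v>g/(18\Lambda)}(2k^2/n)^v\,e^{C'D+2v\sqrt D}\le4\sum_{v\ge1}n^{-(1-2\theta-18C'c_r-o(1))v}.$$
Since $r>2$, this is $o(1)$ when $c_r$ is small enough. Cauchy–Schwarz gives (8) and completes the proof of Theorem 1.2. $\square$
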